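\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Widths of $\delta$-subdifferentials, the complexity of convex minimization, and saddle-point problems with a hidden small group of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many subgradients are needed to minimize a convex function whose favourable structure is hidden from the method. To every convex function we attach an effective dimension $\D$, defined through the Kolmogorov widths of its $\delta$-subdifferentials. One deterministic method minimizes every convex function on every convex compact set in $\widetilde O(\D)$ oracle calls. Conversely, for every convex function, any method needs $\widetilde\Omega(\D)$ calls on the functions whose widths are no larger. The subgradient, cutting-plane and accelerated rates are special cases of this formula. We also determine the complexity of convex-concave problems in which an $n$-dimensional group of variables is accessible only through best responses. With condition number $L/\mu$ in the large group, it is $\widetilde\Theta(n\sqrt{L/\mu})$ for both deterministic and randomized methods. Such methods therefore cannot attain the bound $\widetilde O(n+\sqrt{nL/\mu})$ known for methods that control the small group.

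Bibliography: 18 titles.
\end{abstract}

\section{Introduction}

Saddle-point problems in which one player has few variables come from Lagrangian relaxation of a few constraints, from worst-group learning and from robust design. They can be written as
\begin{equation}\label{saddle}
\min_{x\in Q}\Bigl\{f(x):=\max_{y\in Q_y}S(x,y)\Bigr\},
\end{equation}
where $Q\subset\R^d$ and $Q_y\subset\R^n$ are convex compact sets and $n\ll d$. The function $S$ is continuous on $\R^d\times Q_y$, concave in $y$, and convex with $L$-Lipschitz gradient in $x$. Throughout, $Q$ lies in a Euclidean ball of radius $R$, the subgradients supplied at points of $Q$ have norm at most $G$, and $\eps$ is the required accuracy. A tilde over $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

Suppose that $S$ is $\mu$-strongly convex in $x$. Gladin, Kuruzov, Pasechnyuk, Stonyakin, Alkousa and Gasnikov \cite{source} considered two ways of nesting methods for \eqref{saddle}. The first runs a cutting-plane method in the small group and uses $\widetilde O(n\sqrt{L/\mu})$ gradients in the large one; see also \cite{xu}. Fomin and Gasnikov \cite{fg} recently lowered this to $\widetilde O(n+\sqrt{nL/\mu})$. These methods choose $y$ themselves. The second way computes a best response $y(x)$ and treats $f$ as a black box. Its analysis needs strong concavity in $y$, and the bound deteriorates polynomially as strong concavity is lost.

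Some kinds of structure are known to be exploitable through a black box. They include unknown H\"older smoothness \cite{lan,nesterov}, finitely many unknown smooth pieces \cite{zs,lz}, and a decaying Hessian spectrum when the Hessian is constant or Lipschitz \cite{liu}. Each requires its own assumptions, and none covers \eqref{saddle}, where $f$ may be nonsmooth with a continuum of pieces. Table~\ref{known} collects the closest bounds.

\begin{table}[ht]
\centering
\caption{Known bounds on the number of (sub)gradients in $x$, up to logarithms.}\label{known}
\begin{tabular}{|l|l|l|}
\hline
Structure & Access & Bound\\ \hline
Lipschitz function on $\R^d$ & black box & $\min\{d,G^2R^2/\eps^2\}$ \cite{ny}\\
$\nu$-H\"older gradient & black box & $(LR^{1+\nu}/\eps)^{2/(1+3\nu)}$ \cite{lan,nesterov}\\
$n$ smooth pieces & black box & $n\sqrt{L/\mu}$ \cite{lz}\\
Problem \eqref{saddle} & method chooses $y$ & $n+\sqrt{nL/\mu}$ \cite{fg}\\
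\eqref{saddle}, $\mu_y$-strongly concave, & best response & $\sqrt{L/\mu+L_{xy}^2/(\mu\mu_y)}$ \cite{source}\\
\quad coupling constant $L_{xy}$ & & \\ \hline
\end{tabular}
\end{table}

This paper asks which property of $f$ itself plays the role of a small group of variables, and whether a method can use that property without being told about it. Let $w_k(f,\delta)$ be the least $w$ such that each $\delta$-subdifferential of $f$ lies within distance $w$ of some $k$-dimensional subspace. Our answer is the quantity
\begin{equation}\label{D}
\D(f)=\min_{k,T\in\{1,2,\dots\}}\Bigl\{kT+\frac{R^2\,w_k(f,\eps/T)^2}{\eps^2}\Bigr\}.
\end{equation}
Theorem~\ref{upper} gives a single method that uses $\widetilde O(\D(f))$ calls for every convex $f$, with no structural assumption. Theorem~\ref{lower} gives, for every convex $f$, a matching lower bound on the class of functions with no larger widths. Together they determine, up to logarithms, the complexity of every class of Lipschitz convex functions defined by bounds on the widths. Theorem~\ref{br} settles the best-response complexity of \eqref{saddle}: the product $n\sqrt{L/\mu}$ of \cite{source} is attainable without strong concavity and without looking at $y$, and in this model it cannot be improved.

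Several ingredients are borrowed. The outer loop is an accelerated level method \cite{lnn,lan}, with inner iterations at a fixed averaging point as in \cite{lz}. The inner loop regularizes the method of inscribed ellipsoids, and Lemma~\ref{progress} adapts the volume argument of \cite{tke}. Its relative-entropy objective also appears in confidence-weighted learning \cite{cdp}. Splitting the space according to a subdifferential is the idea of $\mathcal{VU}$-theory \cite{los}. The lower bounds follow the scheme of smoothed maxima and hidden rotations \cite{ny,gn,ws}, with a smoothing designed for the present purpose. Theorem~\ref{br} also uses the Kashin--Garnaev--Gluskin theorem.

Section~\ref{main} contains the results. We introduce the widths in \S\ref{sec:widths}, the method in \S\ref{sec:method} and the lower bound in \S\ref{sec:lower}, and return to saddle-point problems in \S\ref{sec:saddle}. The proofs are in the appendices, after the conclusion.

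\section{Main results}\label{main}

\subsection{Complexity estimates in terms of widths}\label{sec:widths}

\subsubsection{Statement of the problem}

Let $f:\R^d\to\R$ be any convex function and let $f^*=\min_Qf$. We seek an $\eps$-solution, that is, $x\in Q$ with $f(x)\le f^*+\eps$. Norms without a subscript are Euclidean. The $\delta$-subdifferential of $f$ is the compact convex set
\[
\partial_\delta f(x)=\{g:\ f(u)\ge f(x)+\ip g{u-x}-\delta\ \text{ for all }u\in\R^d\}.
\]

\begin{definition}
An \emph{oracle of accuracy $\delta_0$} answers a query $x\in Q$ with an affine function $\ell$ such that $\ell\le f$ on $\R^d$, $\ell(x)\ge f(x)-\delta_0$ and $\|\nabla\ell\|\le G$. It is \emph{exact} if $\delta_0=0$.
\end{definition}

In \eqref{saddle}, solving the inner problem to accuracy $\delta_0$ and linearizing $S$ in $x$ gives such an oracle \cite{source}. Complexity means the number of oracle calls.

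\begin{definition}
For a compact set $K$ and an integer $k\ge0$, the \emph{Kolmogorov width} is $d_k(K)=\min_E\max_{g\in K}\dist(g,E)$, where $E$ runs over linear subspaces of dimension at most $k$. For $\delta>0$ put
\[
w_k(f,\delta)=\sup_{x\in\R^d}d_k\bigl(\partial_\delta f(x)\bigr).
\]
The number $\D(f)$ in \eqref{D} is the \emph{effective dimension} of $f$ for the given $R$ and $\eps$.
\end{definition}

The subspace may depend arbitrarily on $x$ and $\delta$. The widths are nonincreasing in $k$ and nondecreasing in $\delta$, and $w_0$ is the Lipschitz constant of $f$. Since $w_d=0$, we have $1\le\D(f)\le d$.

\subsubsection{Properties of the widths and examples}

The first lemma compares the widths at different accuracies. It also shows that a large width forces an approximate corner of high dimension.

\begin{lemma}\label{widths}
Let $k\ge1$ and $\delta>0$.
\begin{enumerate}
\item[(a)] If $\partial_\delta f(x)$ lies within distance $w$ of a subspace $E$, then for all $e\ge0$ the set $\partial_ef(x)$ lies within distance $w(1+2e/\delta)$ of $E$.
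\item[(b)] If $0<W<w_{8k}(f,\delta)$, then there are a point $x$ and a subspace $V$ of dimension at least $2k$ such that
\begin{equation}\label{corner}
f(x+\xi)\ge f(x)+b\|\xi\|-\delta\quad(\xi\in V),\qquad b=W/\sqrt{32k}.
\end{equation}
\item[(c)] If $0<\delta'\le\delta$, then $w_k(f,\delta')\ge\sqrt{\delta'/(512k\delta)}\;w_{8k}(f,\delta)$.
\end{enumerate}
\end{lemma}

\begin{propos}\label{examples}
The bounds in Table~\ref{tab} hold.
\end{propos}

\begin{table}[ht]
\centering
\caption{Widths and effective dimensions; $\kappa=LR^2/\eps$.}\label{tab}
\begin{tabular}{|c|p{5.4cm}|l|l|}
\hline
& Function & Width & $\D(f)=O(\cdot)$\\ \hline
1 & $G$-Lipschitz & $w_1\le G$ & $1+G^2R^2/\eps^2$\\
2 & depends on $n$ linear forms & $w_n=0$ & $n$\\
3 & $\nu$-H\"older gradient, constant $L$ & $w_1\le2(L\delta^\nu)^{1/(1+\nu)}$ & $1+(LR^{1+\nu}/\eps)^{2/(1+3\nu)}$\\
4 & \eqref{saddle} with $\nabla_xS$ affine in $y$ & $w_{n+1}\le\sqrt{2L\delta}$ & $n+\sqrt{n\kappa}$\\
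5 & \eqref{saddle} in general & $w_{8n}\le8\sqrt{nL\delta}$ & $n+n\sqrt\kappa$\\
6 & $C^2$, each Hessian has at most $n$ eigenvalues above $L$ & $w_{8n}\le16\sqrt{nL\delta}$ & $n+n\sqrt\kappa$\\ \hline
\end{tabular}
\end{table}

\subsection{A level method with inscribed ellipsoids}\label{sec:method}

\begin{theorem}\label{upper}
Let $f$ be convex and $0<\eps\le GR/2$. Let $k,T\ge1$ be integers, and let
\[
M\ge\max\{1,\ R^2w_k(f,\eps/T)^2/\eps^2\}.
\]
With an oracle of accuracy $\eps/(32T)$, the deterministic method below finds an $\eps$-solution after
\[
O\Bigl(kT\ln^2\frac{GR}\eps+M\ln\frac{GR}\eps\Bigr)
\]
calls. For the best parameters this is $O(\D\ln^2(GR/\eps))$, where $\D=\D(f)$. With an exact oracle and no information on $f$ other than $G$, $O(\D\ln(2\D)\ln^2(GR/\eps))$ calls suffice.
\end{theorem}

For a positive definite matrix $X$ write $\|g\|_X=\ip g{Xg}^{1/2}$. Given a centre $c\in Q$, numbers $\beta$ and $\sigma>0$, and a finite bundle $\mathcal B$ of affine functions, consider the problem
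\begin{equation}\label{aux}
\begin{gathered}
\min_{x\in Q,\ X\succ0}\Bigl\{\Phi(x,X):=\frac{\|x-c\|^2}{\sigma^2}+\tr(X-I)-\ln\det X\Bigr\}\\
\text{subject to}\quad \ell(x)+\sigma\|\nabla\ell\|_X\le\beta\quad(\ell\in\mathcal B).
\end{gathered}
\end{equation}
The constraints say that an ellipsoid centred at $x$ satisfies all the cuts. Only its centre has to lie in $Q$. A direction in which the ellipsoid keeps its default radius $\sigma$ contributes nothing to $\Phi$, and this is why $d$ does not enter the bounds. The problem is convex in $(x,X^{1/2})$, and its minimum is attained whenever it is feasible.

\begin{lemma}\label{progress}
Let $(x,X)$ solve \eqref{aux}. Add to $\mathcal B$ an affine function $\ell$ with $\ell(x)>\beta$. If the problem remains feasible, its optimal value increases by at least $1/5$.
\end{lemma}

The method keeps a point $z\in Q$ and a bracket $a\le f^*\le f(z)\le b$. It first queries any $z\in Q$ and sets $a=\min_Q\ell$ and $b=\ell(z)+\eps$. It then repeats the following phase while $b-a>\eps$. The number $k$ is not an input.

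\begin{algo}[one phase; input $(z,a,b)$, parameters $T,M$]\label{alg}\leavevmode
\begin{enumerate}
\item Set $v=z$, $\mathcal U=Q$ and
\[
\Delta=b-a,\quad l=a+\frac\Delta2,\quad \tau=\frac\Delta{32T},\quad \alpha=\frac1{2T},\quad \sigma=\frac R{32T\sqrt M}.
\]
\item For $t=0,\dots,8T-1$:
\begin{enumerate}
\item Set $c=(1-\alpha)z+\alpha v$, $\beta=b-(t+2)\tau$ and $\mathcal B=\varnothing$.
\item Solve \eqref{aux}, query its solution $x$, and add the answer $\ell$ to $\mathcal B$. Replace $\mathcal U$ by $\{u\in\mathcal U:\ell(u)\le l\}$.
\item If $\mathcal U$ is empty, return $(z,l,b)$. Otherwise, if $\ell(x)>\beta$, go back to (b).
\item Set $z=x$ and replace $v$ by its projection onto $\mathcal U$.
\end{enumerate}
\item Return $(z,a,b-\Delta/4)$.
\end{enumerate}
\end{algo}

\begin{remark}[composite problems]
Let $f$ be $G$-Lipschitz on $Q$, and let $r$ be a known continuous convex function with $\min_Qr=0$. Minimizing $f+r$ is equivalent to minimizing $\tilde f(x,s)=f(x)+Gs$ over $\{x\in Q,\ r(x)/G\le s\le2R\}$. Since $w_{k+1}(\tilde f,\delta)\le w_k(f,\delta)$, the bounds of Theorem~\ref{upper} change only by constant factors.
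\end{remark}

\subsection{A matching lower bound for every convex function}\label{sec:lower}

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let $f_0:\R^d\to\R$ be any convex function and $\D=\D(f_0)$. Let $Q$ be the ball of radius $R$ about the origin in $\R^{d'}$, where $d'\ge\D$; for instance, $d'=d$. Suppose that a deterministic method with an exact oracle finds an $\eps$-solution for every convex $f$ on $\R^{d'}$ such that
\[
w_k(f,\delta)\le w_k(f_0,\delta)\qquad\text{for all }k\ge0,\ \delta>0.
\]
Then its worst-case number of calls is at least $\lfloor c_0\D/\ln^{3/2}(2\D)\rfloor$. If $d'\ge\D^5$, the same holds for randomized methods that succeed with probability at least $1/2$.
\end{theorem}

One family of hard functions serves for all $f_0$. Fix $N\ge1$, let $\Sigma$ be the probability simplex in $\R^N$, and put $\Lambda=5+\ln N$ and $B=N\Lambda$. For $p\in\Sigma$ let $q_i=p_i+\dots+p_N$, $q_{N+1}=0$ and $b_i=p_i+q_{i+1}/N$. Define
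\begin{gather}
\psi(p)=\sum_{i=1}^N\Bigl[q_i\ln\frac{q_i}{b_i}+\frac{q_i^2}2+\frac12\Bigl(\frac1N-Np_i\Bigr)_+^2+4q_i\Bigr],\label{psi}\\
H(x)=\max_{p\in\Sigma}\{\ip px-\psi(p)\}.\label{H}
\end{gather}
The logarithmic term is zero when $q_i=0$. It is convex, being a relative entropy of linear functions. Since $q_i/N\le b_i\le q_i$, the function $\psi$ is continuous and $0\le\psi\le B$. The terms $q_i^2/2$ make it $\frac14$-strongly convex. Hence the maximizer in \eqref{H} is unique and equals $\nabla H(x)$.

\begin{lemma}\label{hard}\leavevmode
\begin{enumerate}
\item[(a)] If $|x_i|\le1$ for all $i\ge k$, then the maximizer in \eqref{H} has $p_i=0$ for all $i>k$.
\item[(b)] For every $x$ and $\delta>0$ there are $\bar p\in\Sigma$ and weights $\rho_i>0$ with $\sum_i\rho_i\le3\Lambda$ such that
\[
\Bigl(\sum_i\frac{(p_i-\bar p_i)^2}{\rho_i^2}\Bigr)^{1/2}\le9(\sqrt\delta+\delta)\qquad\text{for all }p\in\partial_\delta H(x).
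\]
In particular, $w_k(H,\delta)\le\min\{1,\,27\Lambda(\sqrt\delta+\delta)/k\}$ for $k\ge1$.
\end{enumerate}
\end{lemma}

For a $d'\times N$ matrix $U$ with orthonormal columns put
\[
f_U(x)=\gamma H(U^\top x/s_0),\qquad \gamma=\frac\eps B,\qquad s_0=\frac R{4B\sqrt N}.
\]
This function is Lipschitz with constant $G_0=\gamma/s_0=4\eps\sqrt N/R$.

\begin{lemma}\label{rotation}
Suppose that a method makes fewer than $N$ queries, and that its queries and output have norm at most $R$. At a query $x$ it receives $f_U(x)$, $\nabla f_U(x)$ and $\nabla H(U^\top x/s_0)$. If it is deterministic and $d'\ge2N$, then for some $U$ its error on the ball of radius $R$ is at least $2\eps$. If it is randomized and $d'\ge49N^5\Lambda^2$, then for some $U$ this happens with probability at least $2/3$.
\end{lemma}

\subsection{Complexity of saddle-point problems with best responses in the small group}\label{sec:saddle}

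A \emph{best-response oracle} for \eqref{saddle} answers $x\in Q$ with a maximizer $y(x)$, the value $S(x,y(x))$ and the gradient $\nabla_xS(x,y(x))$.

\begin{theorem}\label{br}
Consider the problems \eqref{saddle} with $L>0$ and $\|\nabla_xS\|\le G$ on $Q\times Q_y$. Let $0<\eps\le GR/2$ and
\[
\mathcal N=\min\Bigl\{n+n\sqrt{LR^2/\eps},\ G^2R^2/\eps^2\Bigr\}.
\]
\begin{enumerate}
\item[(a)] A deterministic method finds an $\eps$-solution with $O(\mathcal N\ln^2(GR/\eps))$ best-response calls. It does not use the vectors $y(x)$.
\item[(b)] If $d\ge\mathcal N$, every deterministic method needs at least $\lfloor c_1\mathcal N/\ln^{5/2}(2\mathcal N)\rfloor$ calls in the worst case, where $c_1>0$ is an absolute constant. If $d\ge\mathcal N^5$, so does every randomized method that succeeds with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Part (b) rests on the fact that $H$ has a hidden group of variables of every dimension $n$. This group consists of $n$ linear measurements of $p$.

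\begin{lemma}\label{block}
Let $Q_y$ be the unit ball in $\R^n$. There are a linear map $A:\R^N\to\R^n$ of norm at most one and $K\ge0$ such that
\[
S_0(x,y)=\max_{p\in\Sigma}\Bigl\{\ip px-\psi(p)-\frac K2\|Ap-y\|^2\Bigr\}
\]
is concave in $y$, and convex with $L_0$-Lipschitz gradient in $x$. If $n<N$, then $L_0=O(\Lambda^4/n^2)$ and $K=O(N^3)$. If $n\ge N$, then $L_0>0$ can be chosen arbitrarily. Moreover, $\max_{y\in Q_y}S_0(x,y)=H(x)$, the unique maximizer is $y(x)=A\nabla H(x)$, and $\nabla_xS_0(x,y(x))=\nabla H(x)$.
\end{lemma}

\begin{remark}[the strongly convex case]
Let $S$ be $\mu$-strongly convex in $x$, with $L\ge2\mu$. If $f(z)-f^*\le\Delta$, the solution lies within distance $\sqrt{2\Delta/\mu}$ of $z$. Applying part (a) on that part of $Q$ halves the error in $\widetilde O(n\sqrt{L/\mu})$ calls. Restarts therefore give $\widetilde O(n\sqrt{L/\mu})$ calls for any accuracy.

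Conversely, take the instances from the proof of part (b) with smoothness $L/2$, $\eps=\mu R^2$ and $G$ large enough for the first term to define $\mathcal N$. Add $\mu\|x\|^2/2$. The error remains at least $2\eps-\mu R^2/2>\eps$, so the best-response complexity is $\widetilde\Theta(n\sqrt{L/\mu})$.

For $n<N$ the gradients of $S_0$ in $y$ are bounded by $2K=O(N^3)$, so the method of \cite{fg} solves the same instances with $\widetilde O(n+\sqrt{nL/\mu})$ calls. When $L/\mu\ge n$, choosing $y$ thus saves a factor $\sqrt n$, up to logarithms. By row 4 of Table~\ref{tab}, the lower bound requires $\nabla_xS$ to be nonlinear in $y$.
\end{remark}

\section{Conclusion}

The division into a small group treated by cutting planes and a large group treated by acceleration need not be given in advance. The $\delta$-subdifferentials of any convex function supply such a division at each point and each accuracy. Algorithm~\ref{alg} benefits from the best one without identifying it, and Theorem~\ref{lower} shows that the widths guarantee nothing more. For saddle-point problems accessed through best responses, the dimension of the small group multiplies the accelerated rate.

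The results have three limitations. The bounds match only up to logarithms. Theorem~\ref{lower} concerns all functions with dominated widths, and a special subclass of them may be easier. Finally, only oracle calls are counted, and the convex auxiliary problems are assumed to be solved exactly.

\appendix

\section{Proof of Lemma~\ref{widths}}\label{app:widths}

(a) Let $g\in\partial_ef(x)$, $g_0\in\partial f(x)$ and $\theta=\delta/(\delta+e)$. Both $g_0$ and $\theta g+(1-\theta)g_0$ belong to $\partial_\delta f(x)$. Hence $\theta\dist(g,E)\le(2-\theta)w$, which is the claim.

(b) Take $x$ with $d_{8k}(\partial_\delta f(x))>W$. Choose $g_1,\dots,g_{8k}\in\partial_\delta f(x)$ whose Gram matrix $\Gamma$ has the largest determinant. This determinant is positive. By maximality, each $g_i$ is at distance at least $W$ from the span of the others. The diagonal entries of $\Gamma^{-1}$ are the inverse squares of these distances, so $\tr\Gamma^{-1}\le8k/W^2$. Therefore at least $6k$ eigenvalues of $\Gamma$ are at least $W^2/4$, and
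\[
\sum_i\ip{g_i}\xi^2\ge W^2\|\xi\|^2/4
\]
on a subspace of dimension $6k$. Let $V$ be the part of this subspace on which $\ip{g_{2i-1}+g_{2i}}\xi=0$ for $i=1,\dots,4k$. Then $\dim V\ge2k$, and on $V$ we have $\max_i\ip{g_i}\xi=\max_i|\ip{g_i}\xi|\ge b\|\xi\|$. This gives \eqref{corner}.

(c) Take $W,x,V,b$ as in (b), put $\lambda=b^2/(8\delta)$, and define on $V$
\[
\omega(\xi)=\max_{g\in V,\ \|g\|\le b/2}\Bigl\{\ip g\xi-\frac{\|g\|^2}{2\lambda}\Bigr\}.
\]
Then $\omega(0)=0$ and $\omega(\xi)\le b\|\xi\|/2$. By \eqref{corner}, the function $f(x+\xi)-\omega(\xi)$ attains its minimum on $V$ at a point $\xi_0$ with $\|\xi_0\|\le2\delta/b$. Thus $\|\lambda\xi_0\|\le b/4$, and $\omega(\xi)=\lambda\|\xi\|^2/2$ near $\xi_0$.

Let $g\in V$ satisfy $\|g-\lambda\xi_0\|\le\varrho:=\frac b4\sqrt{\delta'/\delta}$. Then $\|g\|\le b/2$, and for all $\xi\in V$
\[
f(x+\xi)-f(x+\xi_0)\ge\omega(\xi)-\omega(\xi_0)\ge\ip g{\xi-\xi_0}-\frac{\|g-\lambda\xi_0\|^2}{2\lambda}\ge\ip g{\xi-\xi_0}-\delta'.
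\]
By the Hahn--Banach theorem this affine minorant extends to $\R^d$. So the projection of $\partial_{\delta'}f(x+\xi_0)$ onto $V$ contains a ball of radius $\varrho$. Every subspace of dimension at most $k$ is orthogonal to some unit vector of $V$, whence $w_k(f,\delta')\ge\varrho$. Now let $W\uparrow w_{8k}(f,\delta)$. \qed

\section{Proof of Proposition~\ref{examples}}

Suppose that $f(x+\xi)\le f(x)+\varphi(\|\xi\|)$ for all $\xi\perp E$. The definition of a $\delta$-subgradient gives
\[
\dist(g,E)\le\inf_{t>0}\frac{\delta+\varphi(t)}t\qquad(g\in\partial_\delta f(x)).
\]
In row 1 take $\varphi(t)=Gt$. In row 2 take the span of the linear forms and $\varphi=0$. In row 3 take the span of $\nabla f(x)$ and $\varphi(t)=Lt^{1+\nu}$. In row 4 take the span of all $\nabla_xS(x,y)$, of dimension at most $n+1$, and $\varphi(t)=Lt^2/2$.

For rows 5 and 6, take $0<W<w_{8n}(f,\delta)$ and apply Lemma~\ref{widths}(b) with $k=n$.

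In row 5 fix $t,\eta>0$. The maximizer of $S(x+\xi,y)-\eta\|y\|^2$ over $Q_y$ is unique and continuous in $\xi$. Since $\dim V\ge n+1$, the Borsuk--Ulam theorem gives $\xi\in V$ with $\|\xi\|=t$ such that $\xi$ and $-\xi$ have the same maximizer $y$. Therefore
\begin{align*}
2bt-2\delta&\le f(x+\xi)+f(x-\xi)-2f(x)\\
&\le S(x+\xi,y)+S(x-\xi,y)-2S(x,y)+2\eta\max_{Q_y}\|\cdot\|^2\le Lt^2+2\eta\max_{Q_y}\|\cdot\|^2.
\end{align*}
Take $t=b/L$ and let $\eta\to0$. Then $b^2\le2L\delta$, that is, $W^2\le64nL\delta$.

In row 6, the second-order condition at the minimizer $\xi_0$ of Appendix~\ref{app:widths} shows that the form $\nabla^2f(x+\xi_0)$ is at least $\lambda I$ on $V$. Since $\dim V>n$, we get $\lambda\le L$, that is, $W^2\le256nL\delta$.

The last column follows by minimizing over $T$ in \eqref{D}. For example, in row 5 the choice $T=\lceil\sqrt\kappa\rceil$ gives $\D\le8nT+64n\kappa/T\le8n+72n\sqrt\kappa$. \qed

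\section{Proof of Lemma~\ref{progress}}

Let $(x',X')$ be the new solution, and let $\Phi$ and $\Phi'$ be the old and new optimal values. Put $\bar x=(x+x')/2$, $h=(x-x')/(2\sigma)$ and $g=\nabla\ell$. From $\ell(x)>\beta\ge\ell(x')+\sigma\|g\|_{X'}$ we obtain $g\ne0$ and
\begin{equation}\label{shift}
2\ip gh>\|g\|_{X'}.
\end{equation}
We also have
\begin{equation}\label{parallelogram}
\frac{\|\bar x-c\|^2}{\sigma^2}=\frac{\|x-c\|^2+\|x'-c\|^2}{2\sigma^2}-\|h\|^2.
\end{equation}
Write $X=CC^\top$ and $X'=CD^2C^\top$ with $D$ positive diagonal. For an old cut $\ell_i$ with slope $g_i$ let
\[
s_i=\frac{\beta-\ell_i(x)}\sigma\ge\|g_i\|_X,\qquad s_i'=\frac{\beta-\ell_i(x')}\sigma\ge\|g_i\|_{X'}.
\]
Then $\ip{g_i}h=(s_i'-s_i)/2$. A pair $(\bar x,\bar X)$ is feasible for the old problem if $\|g_i\|_{\bar X}\le(s_i+s_i')/2$ for all $i$. We construct such a pair with
\begin{equation}\label{gain}
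\Phi(\bar x,\bar X)\le\tfrac12(\Phi+\Phi')-\ln\tfrac98.
\end{equation}
Since $\Phi\le\Phi(\bar x,\bar X)$, this yields $\Phi'-\Phi\ge2\ln\frac98>\frac15$.

\emph{Case 1: $\|g\|_{X'}<\frac12\|g\|_X$.} Then some $D_{jj}<1/2$. Take $\bar X=\frac14C(I+D)^2C^\top$. The triangle inequality gives feasibility. Furthermore, $\bar X\preceq(X+X')/2$ and
\[
\frac{\det\bar X}{\sqrt{\det X\det X'}}=\prod_j\frac{(1+D_{jj})^2}{4D_{jj}}\ge\frac98.
\]
Together with \eqref{parallelogram}, this proves \eqref{gain}.

\emph{Case 2: $\|g\|_{X'}\ge\frac12\|g\|_X$.} Put $Y=CDC^\top$ and $\bar X=Y+hh^\top$. The Cauchy--Schwarz inequality gives $\|u\|_Y^2\le\|u\|_X\|u\|_{X'}$ for all $u$. Hence
\[
\|g_i\|_{\bar X}^2\le s_is_i'+\tfrac14(s_i'-s_i)^2=\tfrac14(s_i+s_i')^2,
\]
and the pair is feasible. Next, $\tr\bar X\le\frac12\tr(X+X')+\|h\|^2$, and the term $\|h\|^2$ cancels the one in \eqref{parallelogram}. Finally, by \eqref{shift},
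\[
\frac{\det\bar X}{\sqrt{\det X\det X'}}=1+\ip h{Y^{-1}h}\ge1+\frac{\ip gh^2}{\|g\|_Y^2}\ge1+\frac{\|g\|_{X'}}{4\|g\|_X}\ge\frac98.
\]
This proves \eqref{gain}. \qed

\section{Proof of Theorem~\ref{upper}}

Put $\delta=\eps/T$, $w=w_k(f,\delta)$ and $\theta=\eps/(GR)$. The choice of parameters gives
\begin{equation}\label{parameters}
\sigma w\le\delta/32,\qquad \sigma\theta G\le\delta/32,\qquad \tau\ge\delta/32.
\end{equation}

\emph{The bracket.} Let $b_t=b-t\tau$. The oracle error is at most $\tau$, so $\ell(x)\le\beta$ implies $f(x)\le b_{t+1}$. Thus $f(z)\le b_t$ at the start of step $t$, and $b_{8T}=b-\Delta/4$. If $\mathcal U$ becomes empty, then $f^*>l$. Every phase therefore returns a valid bracket of length at most $3\Delta/4$. The initial length is at most $2GR+\eps$, so there are $O(\ln(1/\theta))$ phases.

\emph{A feasible pair for \eqref{aux}.} Consider any moment in step $t$ at which \eqref{aux} is solved. The current set $\mathcal U$ is nonempty; let $u$ be any of its points. Choose a subspace $E$ of dimension at most $k$ such that $\partial_\delta f(z)$ lies within distance $w$ of $E$. With $P_E$ the orthogonal projector, put
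\[
\hat x=(1-\alpha)z+\alpha u\in Q,\qquad \hat X=\theta^2P_E+(I-P_E).
\]
Let $\ell\in\mathcal B$ have slope $g$, and put $e=f(z)-\ell(z)\ge0$. Then $g\in\partial_ef(z)$. Lemma~\ref{widths}(a) and \eqref{parameters} give
\[
\sigma\|g\|_{\hat X}\le\sigma\theta G+\sigma w(1+2e/\delta)\le2\tau+e/16.
\]
On the other hand, $\ell(u)\le l$, $\alpha\le1/2$ and $\alpha(b_t-l)\ge\alpha\Delta/4=4\tau$. Therefore
\[
\ell(\hat x)\le(1-\alpha)(b_t-e)+\alpha l\le b_t-4\tau-e/2=\beta-2\tau-e/2.
\]
So $(\hat x,\hat X)$ is feasible, and the optimal value of \eqref{aux} is at most
\begin{equation}\label{value}
\frac{\alpha^2\|u-v\|^2}{\sigma^2}+2k\ln\frac1\theta=256M\frac{\|u-v\|^2}{R^2}+2k\ln\frac1\theta.
\end{equation}

\emph{Counting calls.} The optimal value is zero for the empty bundle. By Lemma~\ref{progress}, it grows by at least $1/5$ with each return to (b). In particular, every step ends. Let $N_t$ be the number of calls in step $t$, let $v_t$ be the value of $v$ during that step, and let $r_t$ be the distance from $v_t$ to $\mathcal U$ just before the last call. By \eqref{value},
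\[
N_t\le1+1280Mr_t^2/R^2+10k\ln(1/\theta).
\]
The sets $\mathcal U$ decrease during the phase. Let $u^\circ$ belong to the last nonempty one. If step $t$ reaches (d), then the projection inequality gives
\[
r_t^2\le\|v_{t+1}-v_t\|^2\le\|v_t-u^\circ\|^2-\|v_{t+1}-u^\circ\|^2.
\]
If it ends the phase in (c), then $r_t^2\le\|v_t-u^\circ\|^2$. Hence $\sum_tr_t^2\le4R^2$, and a phase uses at most
\[
8T\bigl(1+10k\ln(1/\theta)\bigr)+5120M
\]
calls. This proves the first bound.

\emph{Unknown parameters.} With an exact oracle the bracket is valid for all $T$ and $M$. Problem \eqref{aux} also remains feasible: take $\hat x$ and a small multiple of $I$. For $M=1,2,4,\dots$ and each $T=1,2,4,\dots,M$, run the method for at most $C_0M\ln^2(1/\theta)$ calls, where $C_0$ is a large absolute constant. Stop when some run reaches $b-a\le\eps$. Rounding the optimal $T$ in \eqref{D} up to a power of two does not increase the width. So a run succeeds once $M\ge2\D$, and summing the budgets gives the last bound. \qed

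\section{Proof of Lemma~\ref{hard}}

(a) Suppose that the last index $j$ with $p_j>0$ exceeds $k$. Move a small mass $t>0$ from $p_j$ to $p_{j-1}$. Among the $q_i$, only $q_j$ changes, and it decreases by $t$.

The $j$th logarithmic term stays zero, because $b_j=q_j$. The $(j-1)$st does not increase, because $b_{j-1}$ increases. The other logarithmic terms do not change. The sum of the $q_i^2/2$ decreases, the sum of the third terms in \eqref{psi} increases by at most $t$, and $4\sum_iq_i$ decreases by $4t$. Since $\ip px$ decreases by at most $2t$, the objective in \eqref{H} gains at least $t$. This contradicts maximality.

(b) Put $\Psi(p)=\psi(p)-\ip px$. By conjugacy,
\begin{equation}\label{subdiff}
\partial_\delta H(x)=\{p\in\Sigma:\ \Psi(p)\le\min_\Sigma\Psi+\delta\}.
\end{equation}
Let $\bar p$ minimize $\Psi(p)-\frac\delta N\sum_i\ln q_i$ over $\Sigma$, and mark its associated quantities by a bar. All $\bar q_i$ are positive, so $\psi$ is differentiable at $\bar p$. Fix $p\in\partial_\delta H(x)$ and put
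\[
\xi=p-\bar p,\qquad \zeta=q-\bar q,\qquad \mathcal E=\Psi(p)-\Psi(\bar p)-\ip{\nabla\Psi(\bar p)}\xi\ge0.
\]
The optimality condition at $\bar p$ reads $\ip{\nabla\Psi(\bar p)}\xi\ge\frac\delta N\sum_iq_i/\bar q_i-\delta$. Also $\Psi(p)-\Psi(\bar p)\le\delta$. Hence $\mathcal E+\frac\delta N\sum_iq_i/\bar q_i\le2\delta$, and so
\begin{equation}\label{two}
\mathcal E\le2\delta,\qquad q_i\le2N\bar q_i\quad\text{for all }i.
\end{equation}
The number $\mathcal E$ is the sum of the nonnegative Bregman divergences of the terms in \eqref{psi}. In particular, $\|\zeta\|^2\le2\mathcal E$. Let $j$ be the last index with $\bar q_j\ge1/(2N^3)$.

For $i\le j$ put $\rho_i=\bar b_i/\bar q_i\ge1/N$. The divergence of the $i$th logarithmic term is $\mathcal E_i=q_i(s-1-\ln s)$ with $s=b_i/(\rho_iq_i)$, and it is zero if $q_i=0$. Since $s-1-\ln s\ge(\sqrt s-1)^2$, we have $|\sqrt{b_i/\rho_i}-\sqrt{q_i}|\le\sqrt{\mathcal E_i}$. As $q_i\le1$, it follows that $|b_i/\rho_i-q_i|\le2\sqrt{\mathcal E_i}+\mathcal E_i$. Moreover,
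\[
\frac{b_i}{\rho_i}-q_i=\frac{\xi_i}{\rho_i}+\frac{\zeta_{i+1}}{N\rho_i}-\zeta_i.
\]
Thus $|\xi_i|/\rho_i\le2\sqrt{\mathcal E_i}+\mathcal E_i+|\zeta_i|+|\zeta_{i+1}|$ for $i\le j$.

For $i>j$ put $\rho_i=1/N$. By \eqref{two}, both $p_i$ and $\bar p_i$ are below $1/N^2$. The third term in \eqref{psi} is quadratic there, with divergence $\xi_i^2/(2\rho_i^2)$. Hence $\sum_{i>j}\xi_i^2/\rho_i^2\le2\mathcal E$. Altogether,
\[
\Bigl(\sum_i\xi_i^2/\rho_i^2\Bigr)^{1/2}\le2\sqrt{\mathcal E}+\mathcal E+3\sqrt{2\mathcal E}\le9(\sqrt\delta+\delta).
\]

To bound the weights, note that $\rho_i\le\bar p_i/\bar q_i+1/N$. For $i<j$ we have $\bar p_i/\bar q_i\le\ln(\bar q_i/\bar q_{i+1})$, and $\bar p_j/\bar q_j\le1$. Therefore $\sum_i\rho_i\le\ln(2N^3)+2\le3\Lambda$.

For the width, take the span of $\bar p$ and the $k-1$ coordinate vectors with the largest weights. All other weights are at most $3\Lambda/k$. The bound $w_k\le1$ holds because $\partial_\delta H(x)\subset\Sigma$. \qed

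\section{Proof of Lemma~\ref{rotation}}

We may assume that there are exactly $N-1$ queries $x_1,\dots,x_{N-1}$. Let $x_N$ be the output and let $u_i$ be the columns of $U$. Consider the truncated run, in which the $k$th answer is computed with $p$ in \eqref{H} restricted to the first $k$ coordinates. In this run $x_k$ depends only on $u_1,\dots,u_{k-1}$ and the random seed. Suppose that
\begin{equation}\label{event}
|\ip{u_i}{x_k}|\le s_0\qquad(1\le k\le i\le N).
\end{equation}
By Lemma~\ref{hard}(a) and induction, the truncated run is then the true run. Taking the last vertex of $\Sigma$ in \eqref{H} gives $f_U(x_N)\ge\gamma(-1-B)\ge-2\eps$. The point $x^\circ=-RN^{-1/2}\sum_iu_i$ has norm $R$, and all coordinates of $U^\top x^\circ/s_0$ equal $-4B$. So $f_U(x^\circ)\le-4\eps$, and the error is at least $2\eps$.

For a deterministic method, choose $u_k$ orthogonal to $x_1,\dots,x_k$ and $u_1,\dots,u_{k-1}$. This is possible when $d'\ge2N$, and it gives \eqref{event}.

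For a randomized method, choose $U$ uniformly at random. Given the seed and $u_1,\dots,u_{k-1}$, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d'-N$. Thus $\mathbb E\ip{u_i}{x_k}^2\le R^2/(d'-N)$. By Markov's inequality and the union bound, \eqref{event} fails with probability at most
\[
\frac{N^2R^2}{s_0^2(d'-N)}=\frac{16N^5\Lambda^2}{d'-N}\le\frac13.
\]
Averaging over $U$ gives a fixed matrix with the required property. \qed

\section{Proof of Theorem~\ref{lower}}

Put $G_1=\eps\sqrt{\D/2}/R$ and $\gamma_1=4\eps/\D$. For $1\le k\le\D/4$ take $T=\lfloor\D/(2k)\rfloor$ in \eqref{D}. Then $kT\le\D/2$ and $\eps/T\le k\gamma_1$, so
\begin{equation}\label{scales}
w_k(f_0,k\gamma_1)\ge G_1.
\end{equation}
Let $1\le k\le\D/32$ and $t>0$. If $t\ge1$, then \eqref{scales}, monotonicity and Lemma~\ref{widths}(a) give $w_k(f_0,t\gamma_1)\ge\frac13G_1\min\{1,t/k\}$. If $t<1$, then \eqref{scales} with $8k$ in place of $k$ and Lemma~\ref{widths}(c) give $w_k(f_0,t\gamma_1)\ge G_1\sqrt t/(64k)$. In both cases
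\begin{equation}\label{below}
w_k(f_0,t\gamma_1)\ge\frac{G_1}{128}\min\Bigl\{1,\frac{\sqrt t+t}k\Bigr\}.
\end{equation}

Let $N=\lfloor c_0\D/\ln^{3/2}(2\D)\rfloor$. We may assume that $N\ge1$. Put $\vartheta=N/\D$. By the choice of $c_0$, the product $\vartheta\Lambda^{3/2}$ can be made smaller than any prescribed absolute constant. In particular, we can ensure $N\le\D/32$, $4\Lambda\vartheta\le1$ and $49N^5\Lambda^2\le\D^5$.

We have $\partial_\delta f_U(x)=G_0U\,\partial_{\delta/\gamma}H(U^\top x/s_0)$, where $G_0=\sqrt{32\vartheta}\,G_1$ and $\gamma_1/\gamma=4\Lambda\vartheta$. Lemma~\ref{hard}(b) therefore gives
\[
w_k(f_U,t\gamma_1)\le G_1\min\Bigl\{\sqrt{32\vartheta},\ 306\,\vartheta\Lambda^{3/2}\,\frac{\sqrt t+t}k\Bigr\}.
\]
For small $c_0$, this is at most the right-hand side of \eqref{below} for all $1\le k<N$ and $t>0$. For $k\ge N$ the widths of $f_U$ vanish. For $k=0$, the Lipschitz constant of $f_0$ is at least $G_1\ge G_0$ by \eqref{scales}. Every $f_U$ thus belongs to the class in the theorem, and Lemma~\ref{rotation} completes the proof. \qed

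\section{Proof of Lemma~\ref{block}}

The maximized expression is jointly concave in $(p,y)$ and affine in $x$. So $S_0$ is continuous, concave in $y$ and convex in $x$. In every case below $K>0$. Since $\|Ap\|\le1$, maximizing first over $y$ proves the assertions about $H$ and $y(x)$. By conjugacy, it remains to make
\[
\psi_K(p)=\psi(p)+\tfrac K2\|Ap-y\|^2
\]
strongly convex on $\Sigma$ with modulus $1/L_0$.

If $n\ge N$, take an isometric embedding $A$ and $K=1/L_0$.

Let $n<N$. Take $A$ with orthonormal rows whose kernel is the subspace in Theorem~\ref{kgg}, and put $m=\lfloor n/(4C_1^2\Lambda)\rfloor$. If $m=0$, then $n=O(\Lambda)$, and we can take $K=1$ and $L_0=4$. Otherwise
\[
\|\xi\|\le\frac{\|\xi\|_1}{2\sqrt m}\qquad(\xi\in\ker A).
\]
Apply this to the projection of an arbitrary $\xi\in\R^N$ onto $\ker A$. For any set $J$ of $m$ indices we get
\[
\|\xi\|\le\frac{\sqrt m\|\xi\|+\|\xi_{J^c}\|_1+\sqrt N\|A\xi\|}{2\sqrt m}+\|A\xi\|,
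\]
and hence
\begin{equation}\label{nsp}
\|\xi\|\le\frac{\|\xi_{J^c}\|_1}{\sqrt m}+3\sqrt N\|A\xi\|.
\end{equation}

Take distinct $p,p'$ in the relative interior of $\Sigma$, with midpoint $p^\circ$ and difference $\xi=p-p'$. Put
\[
\delta=\psi(p)+\psi(p')-2\psi(p^\circ)>0.
\]
By uniform continuity, $\delta\le1$ when the points are close enough. By \eqref{subdiff}, both points lie in $\partial_\delta H(x)$ for $x=\nabla\psi(p^\circ)$. Lemma~\ref{hard}(b) gives weights with $(\sum_i\xi_i^2/\rho_i^2)^{1/2}\le36\sqrt\delta$.

Let $J$ index the $m$ largest weights. Then $\sum_{i\notin J}\rho_i^2\le9\Lambda^2/m$, so the Cauchy--Schwarz inequality gives $\|\xi_{J^c}\|_1\le108\Lambda\sqrt{\delta/m}$. Put $\chi=108\Lambda/m$ and $K=36N/\chi^2$. By \eqref{nsp},
\[
\|\xi\|^2\le2\chi^2\Bigl(\delta+\frac K4\|A\xi\|^2\Bigr)=2\chi^2\bigl(\psi_K(p)+\psi_K(p')-2\psi_K(p^\circ)\bigr).
\]
The continuous function $\psi_K(p)-\|p\|^2/\chi^2$ is thus locally midpoint convex in the relative interior of $\Sigma$, and therefore convex on $\Sigma$. We may take $L_0=\chi^2/2=O(\Lambda^4/n^2)$. Also $K=O(Nm^2)=O(N^3)$. \qed

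\section{Proof of Theorem~\ref{br}}

(a) If the first term defines $\mathcal N$, use Theorem~\ref{upper} and row 5 of Table~\ref{tab}. Otherwise use the projected subgradient method \cite{ny}.

(b) Put $N=\lfloor c_1\mathcal N/\ln^{5/2}(2\mathcal N)\rfloor$ and assume that $N\ge1$. Let $Q$ be the ball of radius $R$ about the origin, and let
\[
S_U(x,y)=\gamma S_0(U^\top x/s_0,y).
\]
Its gradient in $x$ has norm at most $4\eps\sqrt N/R\le G$, and its Lipschitz constant is at most
\[
\frac{\gamma L_0}{s_0^2}=\frac{16\eps N^2\Lambda L_0}{R^2}.
\]
If $N\le n$, choose $L_0$ so that this is at most $L$. If $N>n$ and $c_1$ is small, then $\mathcal N\ge2n$, and so $\mathcal N\le2n\sqrt{LR^2/\eps}$. The Lipschitz constant is then $O(\eps N^2\Lambda^5/(n^2R^2))=O(c_1^2L)$, which is at most $L$ for small $c_1$.

Hence $S_U$ is an admissible instance of \eqref{saddle}, with maximum function $f_U$. By Lemma~\ref{block}, a best-response answer is determined by the information supplied in Lemma~\ref{rotation}. The dimension requirements of that lemma hold for small $c_1$, so at least $N$ calls are needed. \qed

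\section{Statements of the known results used}

\begin{theorem}[Borsuk--Ulam; see \cite{matousek}]
A continuous map from the unit sphere of $\R^{n+1}$ to $\R^n$ takes equal values at some pair of antipodal points.
\end{theorem}

\begin{theorem}[Kashin \cite{kashin}, Garnaev--Gluskin \cite{gg}]\label{kgg}
There is an absolute constant $C_1\ge1$ such that, for all $1\le n<N$, some subspace of codimension $n$ in $\R^N$ consists of vectors satisfying
\[
\|\xi\|\le C_1\sqrt{\frac{1+\ln(N/n)}n}\;\|\xi\|_1.
\]
\end{theorem}

\begin{thebibliography}{99}
\bibitem{xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.
\end{thebibliography}

\end{document}
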